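# Crash-Tolerant Distributed Optimization: The Best Fixed Weights for Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents that minimize a weighted sum of convex costs by local averaging and projected gradient steps, while up to $f$ of the $n$ agents crash. On directed networks, Su and Vaidya proved that equal averaging coefficients give weight at least $(d_{\max}+1)^{-n}$ to each agent in the surviving source component. We ask how much can be gained by tailoring the coefficients to the network before the crashes are known.

For $2\le f\le n/10-1$, the best guarantee over worst-case networks is $\exp(-\widetilde\Theta(\min\{f\sqrt n,\,n\}))$. Thus a bounded number of crashes never forces exponentially small weights, two crashes already rule out polynomial weights, and order $\sqrt n$ crashes make exponentially small weights unavoidable. The same coefficients give a corresponding subexponential bound on the convergence time of iterative crash consensus.

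## 1 Introduction

In the simplest algorithms for multi-agent optimization, each agent stores one estimate, averages it with the estimates it receives, and takes a gradient step. The averaging coefficients determine the weight of each local cost in the function that is eventually minimized. A crash changes the averaging matrix, and hence these weights.

Su and Vaidya [1] measure the outcome by a pair $(\beta,\gamma)$: at least $\gamma$ non-faulty agents must receive weight at least $\beta$. On undirected networks, they obtain the exact average of the surviving costs. On directed networks, with $\gamma$ the size of the source component, they obtain $\beta=(d_{\max}+1)^{-n}$, where $d_{\max}$ is the largest in-degree.

Their directed algorithm treats all incoming links equally, and one may suspect that this causes the loss. Without crashes it does: covering the source component by cycles yields doubly stochastic coefficients there, and so $\beta\ge 1/n$. A crash, however, is noticed only by the out-neighbors of the crashed agent. All other agents keep their coefficients, so a single design has to serve many networks at once. We ask how good such a design can be.

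**Contribution:** Let $\beta(n,f)$ be the weight that the best time-invariant rule guarantees on the worst $n$-agent network (Definition 2). We prove that, for large $n$ and $2\le f\le n/10-1$,

$$
\Omega\big(\min\{f\sqrt n,\ n\}\big)\ \le\ \ln\frac1{\beta(n,f)}\ \le\ O\big(\min\{f\sqrt n\,\log^3 n,\ n\log n\}\big).
$$

The algorithm (Theorem 1) differs from Algorithm 5 of [1] only in its coefficients. The impossibility result (Theorem 3) also covers rules that exchange gradients, rescale them, and choose new coefficients when a neighbor crashes. For $f\ge4$, it bounds the combined weight of a third of the agents.

### 1.1 Problem Formulation

We use the synchronous crash model of [1]. The network is a directed graph $G(\mathcal V,\mathcal E)$ on $n$ agents, without self-loops, and $N_i^-$ is the set of in-neighbors of agent $i$. A crashing agent may deliver only some of its messages in one iteration, and is silent afterwards.

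The constraint set $\mathcal X\subseteq\mathbb R$ is nonempty, closed and convex, with projection $P_{\mathcal X}$. Each cost $h_i$ is convex, has a bounded Lipschitz derivative, and has a nonempty compact set of minimizers on $\mathcal X$. The positive stepsizes satisfy $\sum_t\lambda[t]=\infty$ and $\sum_t\lambda^2[t]<\infty$.

For $F\subseteq\mathcal V$, the *source component* $S_F$ consists of the agents that have a path to every agent of $G-F$. We impose the condition that is necessary for iterative crash consensus [1].

**Assumption 1.** $S_F\ne\emptyset$ whenever $|F|\le f$.

**Definition 1.** A *fixed rule* specifies, for each agent $i$, each $R\subseteq N_i^-$ and each $j\in R\cup\{i\}$, coefficients $\mathbf P_{ij}(R)>0$ and $\mathbf B_{ij}(R)\ge0$, with $\sum_j\mathbf P_{ij}(R)=1$ and $\mathbf B_{ii}(R)>0$. An agent that hears from exactly the agents in $R$ sets

$$
x_i[t+1]=P_{\mathcal X}\Big[\sum_j\mathbf P_{ij}(R)\,x_j[t]-\lambda[t]\sum_j\mathbf B_{ij}(R)\,h_j'(x_j[t])\Big].\tag{1}
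$$

The coefficients may depend on $f$ and on the whole graph, but not on $t$ or the costs. All the crash-tolerant optimization algorithms of [1] are fixed rules.

Once exactly the agents in $F$ have crashed, the rule defines matrices $\mathbf P^F$ and $\mathbf B^F$ on $\mathcal V-F$. The Markov chain $\mathbf P^F$ is aperiodic, and $S_F$ is its only closed class. Let $\pi^F$ be its stationary row vector. The *limiting weights* $\alpha^F$ are the entries of $\pi^F\mathbf B^F$, normalized to sum to one. Their support is $S_F$.

**Definition 2.** Let
$$\beta(G,f)=\sup_{\text{fixed rules}}\ \min_{|F|\le f}\ \min_{i\in S_F}\alpha_i^F.$$
Let $\beta(n,f)$ be the minimum of $\beta(G,f)$ over the $n$-agent networks satisfying Assumption 1.

### 1.2 Related Work

The parameters $(\beta,\gamma)$ come from [2], and the graph conditions for crash consensus from [3,4]. The closest earlier result is Theorem 6 of [1], described above. Theorem 7 of [1] has polynomial $\beta$, but its $\gamma$ is only the size of a surviving in-neighborhood. We know of no earlier subexponential guarantee for the whole source component under a fixed rule, and of no superpolynomial lower bound on $1/\beta$ covering all fixed rules.

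Gharesifard and Cortés [5] construct balanced coefficients for a given digraph. Como and Fagnani [6] bound the effect of a local perturbation on a given stochastic matrix. Here the matrix must be designed against all crash sets simultaneously. Local failover routing in digraphs [7,8] has a similar information constraint, but that work counts rewritable header bits. Methods with extra state, such as push-sum [9], lie outside Definition 1.

Our proofs borrow several ideas. The decomposition in Section 2.1 is a variant of the expander hierarchies of Long, Pettie and Saranurak [10] and of Hoppenworth, Saranurak and Wang [11]. Consistent tie-breaking among paths is standard for distance preservers [12]. Treating a slowly leaking set of states as a single state goes back to Simon and Ando [13]. Using failures to select a path is familiar from lower bounds for fault-tolerant subgraphs [14].

### 1.3 Preliminaries

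We write $\log$ for the base-two logarithm. The first lemma is standard; compare [15] and [16, Lemma 3.4].

**Lemma 1.** *If $F$ is the set of agents that ever crash, then all surviving estimates converge to a common minimizer of $p=\sum_i\alpha_i^Fh_i$ on $\mathcal X$.*

*Proof.* After the last crash, $\mathbf x[t+1]=\mathbf P^F\mathbf x[t]+O(\lambda[t])$. The powers of $\mathbf P^F$ converge geometrically to $\mathbf 1\pi^F$. So the spread $\Delta[t]$ of the estimates is bounded by a geometric sequence plus the convolution of $\lambda$ with a geometric sequence. Hence $\Delta$ is square-summable, $\Delta[t]\to0$, and $\sum_t\lambda[t]\Delta[t]<\infty$.

Each $h_i$ has bounded sublevel sets, so $p$ has a minimizer $x^*$. Put $y[t]=\pi^F\mathbf x[t]$, $V[t]=\sum_i\pi_i^F(x_i[t]-x^*)^2$ and $b=\pi^F\mathbf B^F\mathbf 1>0$. Non-expansiveness of the projection and convexity give
$$V[t+1]\le V[t]-2b\lambda[t]\big(p(y[t])-p(x^*)\big)+O\big(\lambda[t]\Delta[t]+\lambda^2[t]\big).$$
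Thus $V$ converges for every minimizer $x^*$, and a subsequence of $y[t]$ tends to a minimizer. For that minimizer, $V[t]\to0$. ∎

Definition 2 therefore describes the best $\beta$ for $\gamma=|S_F|$ in the sense of [1], even though [1] allows any weights that explain the output. To see this, let $\mathcal X=[0,1]$ and $W\subseteq S_F$. Give cost $(x-1)^2$ to the agents in $W$ and to those outside $S_F$, and cost $x^2$ to the rest. The output is $\alpha^F(W)$. Any valid objective with $\gamma>|S_F|-|W|$ has its minimizer at least $\beta$, so $\beta\le\alpha^F(W)$.

In an irreducible Markov chain, the *commute time* of distinct states $x,y$ is the expected time to go from $x$ to $y$ and back. We use two facts [17, Chapter 2]:

- The expected return time to $u$ is $1/\pi(u)$.
- The expected number of visits to $u$ during a commute is $\pi(u)$ times the commute time.

In particular, if all commute times are at most $H\ge1$, then $\pi(u)\ge1/H$.

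**Lemma 2.** *Let $\mathbf M$ be an irreducible chain with stationary vector $\pi$ and commute times at most $H$. Convert part $r(u)\le\mathbf M_{uu}$ of the holding probability at each state $u$ into a probability of exiting. Put $\Lambda=\sum_u\pi(u)r(u)$.*

*(a) From any $x$, the probability of exiting before hitting $y$ is at most $H\Lambda$.*

*(b) Suppose $0<H\Lambda<1$. Let $g(x,y)$ be the expected number of visits to $y$ before exiting, starting from $x$. Then $g(y,y)\ge\pi(y)/\Lambda$ and*
$$(1-H\Lambda)\frac{\pi(y)}{\Lambda}\le g(x,y)\le\frac{\pi(y)}{(1-H\Lambda)\Lambda}.$$

*Proof.* The expected number of visits to $u$ before hitting $y$ is at most $H\pi(u)$. Multiplying by $r(u)$ and summing proves (a).

The matrix $g$ is the inverse of $\mathbf I-\mathbf M+\operatorname{diag}(r)$, so stationarity gives $\pi(y)=\sum_x\pi(x)r(x)g(x,y)$. By (a), $(1-H\Lambda)g(y,y)\le g(x,y)\le g(y,y)$. Hence $(1-H\Lambda)\Lambda g(y,y)\le\pi(y)\le\Lambda g(y,y)$, and (b) follows. ∎

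## 2 A Crash-Tolerant Algorithm

The algorithm uses precomputed numbers $w(i,j)>0$, for $j\in N_i^-$, with $\sum_jw(i,j)\le1/2$.

---

**Algorithm 1** for agent $i$ in iteration $t+1$

1. *Transmit step:* Send $x_i[t]$ to every out-neighbor.
2. *Receive step:* Let $R$ be the set of in-neighbors whose estimates arrive.
3. *Update step:*
$$x_i[t+1]=P_{\mathcal X}\Big[x_i[t]+\sum_{j\in R}w(i,j)\big(x_j[t]-x_i[t]\big)-\lambda[t]h_i'(x_i[t])\Big].$$

---

Throughout this section, $n\ge2$, $f\ge1$ and $E=\min\{f\sqrt n\log^3n,\ n\log n\}$. All implied constants are absolute.

**Theorem 1.** *Under Assumption 1, the numbers $w$ can be chosen so that $\alpha_i^F\ge e^{-O(E)}$ for all $|F|\le f$ and $i\in S_F$. Without the gradient and projection, Algorithm 1 reduces the spread of the live estimates by a factor $2^k$ within $(f+k)e^{O(E)}$ iterations, whatever the timing of the crashes.*

We derive this from a statement about arbitrary digraphs. The *$w$-walk* takes each outgoing arc $e$ with probability $w(e)$, and otherwise stays in place.

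**Theorem 2.** *Every $n$-vertex digraph $\Gamma$ has positive arc probabilities $w$, summing to at most $1/2$ at each vertex, and an integer $T=e^{O(E)}$ with the following property. If $|F|\le f$ and $\Gamma-F$ has a path from $x$ to $y$, then with probability at least $1/T$ the $w$-walk from $x$ reaches $y$ within $T$ steps without visiting $F$.*

*Proof of Theorem 1.* Apply Theorem 2 to the reverse of $G$, and fix $y\in S_F$. The matrix $\mathbf P^F$ dominates entrywise the restriction of the $w$-walk to $\mathcal V-F$. So it hits $y$ from every state in expected time at most $T^2$. Hence $\alpha_y^F=\pi_y^F\ge1/(1+T^2)$.

For the second claim, write $\mathbf P^F=(\mathbf I+\mathbf M)/2$ with $\mathbf M$ stochastic. The binomial laws with $s$ and $s+1$ fair trials are within $1/\sqrt s$ in total variation. The same is therefore true of the laws of the chain at times $s$ and $s+1$.

Put $\tau=8T^2$ and $N=\tau+64\tau^2$. From any state, the chain hits $y$ by time $\tau$ with probability at least $7/8$. Thus every row of $(\mathbf P^F)^N$ is within $1/8+\tau/\sqrt{N-\tau}=1/4$ of row $y$. It follows that $N$ crash-free iterations halve the spread. The spread never increases, and at most $f$ disjoint windows of $N$ iterations contain a crash. ∎

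The rest of this section proves Theorem 2. The choice $w\equiv1/(2n)$ gives $T=(2n)^n$. We may therefore assume $f\log n\le\sqrt n$ and aim for $\ln T=O(f\sqrt n\log^3n)$. Set
$$z=\frac{n}{(f\log n)^2}\ \ge 1.$$

Informally, we make small strongly connected sets behave like single vertices by slowing their exits. Each such set has one preferred exit, which is taken with probability close to one. Another exit costs a polynomial factor. We choose the preferences so that every required path disobeys only $\widetilde O(f\sqrt n)$ of them.

### 2.1 Clusters and Routes

We define a forest of strongly connected vertex sets, called *clusters*. Its roots are the strong components of $\Gamma$. For a *nontrivial* cluster $C$, meaning $|C|\ge2$, choose a smallest set $U_C\subseteq C$ such that every strong component of $\Gamma[C-U_C]$ has at most $|C|/2$ vertices. The vertices of $U_C$ are the *portals* of $C$. The children of $C$ are these components and the singletons $\{u\}$ for $u\in U_C$.

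Each vertex lies in at most $\log n$ nontrivial clusters. Clusters with sizes in $(2^jz,2^{j+1}z]$ are pairwise disjoint, so at most $2n/z$ clusters have more than $z$ vertices.

**Lemma 3.** *(a) A closed walk with at least one arc contains a portal of the smallest cluster containing it. Consequently, a path that leaves a cluster $C$ and returns meets a portal of a proper ancestor of $C$ in between.*

*(b) If a nontrivial cluster $C$ is partitioned into $A_1,Z,A_2$ with no arc from $A_1$ to $A_2$, then*
$$|Z|\ge\min\{|A_1\cap U_C|,\ |A_2\cap U_C|\}.$$

*Proof.* (a) A closed walk in a cluster that avoids its portals lies in one child. For the consequence, close up the excursion by a path inside $C$, and note that a nontrivial cluster contains no portal of a proper ancestor.

(b) Some $A_j$ has at most $|C|/2$ vertices. After deleting $(U_C-A_j)\cup Z$, every strong component lies in $A_j$ or in a strong component of $\Gamma[C-U_C]$. Minimality of $U_C$ gives $|Z|\ge|A_j\cap U_C|$. ∎

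Next we assign vector costs to arcs. The first coordinates correspond to the arcs joining different roots. Then, for each nontrivial cluster $C$ in order of non-increasing size, we add one coordinate for $C$, followed by one for each arc joining different children of $C$.

An arc costs $1$ in its own coordinate. If its head is a portal of $C$, it also costs $1$ in the coordinate of $C$. Costs add along walks and are compared lexicographically.

An *$F$-route* is a cheapest walk between two given vertices of $\Gamma-F$. It is a path, it is unique, and its subpaths are $F$-routes. Write $f_C=|F\cap C|$. For $s\ge1$, an *$s$-block* is a maximal cluster with at most $s$ vertices.

**Lemma 4.** *Let $\sigma$ be an $F$-route.*

*(a) Suppose $x$ precedes $y$ on $\sigma$, and $\Gamma[C-F]$ has a path from $x$ to $y$. Then $\sigma[x,y]$ lies in $C$ and has the fewest portals of $C$ among such paths. In particular, $\sigma$ meets a cluster disjoint from $F$ in at most one subpath.*

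*(b) For every nontrivial cluster $C$, the route $\sigma$ contains $O(f_C+\log n)$ portals of $C$.*

*(c) Let $\tau$ be an $F'$-route, and let $X\ne Y$ be $s$-blocks disjoint from $F\cup F'$. Suppose both routes visit $X$ and later $Y$, and both avoid $F\cup F'$ in between. Then they leave $X$ by the same arc.*

*Proof.* (a) A path inside $C$ costs nothing in the coordinates preceding that of $C$. By Lemma 3(a), a path that leaves $C$ and returns has positive cost in one of them. Among paths inside $C$, the coordinate of $C$ is compared first.

(b) Suppose $\sigma$ visits portals $u_1,\dots,u_{3q}$ of $C$ in this order, with $q\ge\max\{1,2f_C\}$. For $v\in C-F$, let $d(v)\le\infty$ be the least number of portals of $C$ entered by a path in $\Gamma[C-F]$ from $\{u_1,\dots,u_q\}$ to $v$. By (a), $d(u_j)>q$ for $j>2q$.

Let $a_r$, $n_r$ and $b_r$ count the portals with $d<r$, $d=r$ and $d>r$, respectively. For $1\le r\le q$ we have $a_r,b_r\ge q$. Apply Lemma 3(b) with $A_1=\{d<r\}$, and with $Z$ consisting of $F\cap C$ and the portals with $d=r$. This gives
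$$n_r\ge\min\{a_r,b_r\}-f_C\ge\tfrac12\min\{a_r,b_r\}.$$
So $a_{r+1}\ge\frac32a_r$ or $b_{r-1}\ge\frac32b_r$. Both sequences are monotone and lie in $[1,n]$. Hence $q\le2\log_{3/2}n$.

(c) Let $\sigma'$ and $\tau'$ be the subpaths from the last vertex in $X$ to the first vertex in $Y$. Call a coordinate *high* if it precedes the coordinates of all clusters of size at most $s$. Paths inside $X$ or $Y$ cost nothing in high coordinates.

Extending $\tau'$ inside $X$ and $Y$ gives a walk in $\Gamma-F$ with the same ends as $\sigma'$. So the high part of the cost of $\sigma'$ is lexicographically at most that of $\tau'$. By symmetry, they are equal. The first arc of $\sigma'$ has a high coordinate, so $\tau'$ uses it too. Only the first arc of $\tau'$ has its tail in $X$. ∎

### 2.2 Choice of the Preferred Arcs

Call a cluster *small* if it has at most $z$ vertices. From now on, *block* means $z$-block. The *owner* of an arc $(u,v)$ is the largest small cluster that contains $u$ but not $v$. Thus a block owns all arcs leaving it, and a child $D$ of a small cluster $C$ owns the arcs from $D$ to $C-D$.

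Each cluster that owns arcs will have one of them as its *preferred arc*. A small cluster $D$ disjoint from $F$ is a *deviation* of an $F$-route if the route leaves $D$ by a non-preferred arc owned by $D$.

Two partial functions *conflict* at a point if both are defined there and their values differ.

**Lemma 5.** *Let $\varphi_1,\varphi_2,\dots$ be finitely many partial functions on a set of size $N$. Suppose $\varphi_j$ has at most $c_j$ conflicts with each earlier function. For every $\ell>0$, there is a partial function $\varphi$ that, for each $j$, agrees with $\varphi_j$ at all but $\ell+c_jN/\ell$ points of the domain of $\varphi_j$.*

*Proof.* Start with $\varphi$ empty and scan the sequence. If $\varphi$ is undefined at more than $\ell$ points of the domain of $\varphi_j$, copy $\varphi_j$ at those points. At most $N/\ell$ functions are copied. After step $j$, at most $\ell$ points of the domain of $\varphi_j$ are unassigned. Every other disagreement is a conflict with an earlier copied function. ∎

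**Lemma 6.** *The preferred arcs can be chosen so that the following hold for every $F$-route $\sigma$ with $|F|\le f$.*

*(a) At most $O(f\sqrt n\log^2n)$ blocks are deviations of $\sigma$.*

*(b) Let $C$ be small and nontrivial, and suppose $\sigma$ contains $m$ portals of $C$ and its ancestors. Then at most $O\big((m+1)(f_C+1)\sqrt{|C|}\big)$ children of $C$ are deviations of $\sigma$.*

*Proof.* We apply Lemma 5 once to the blocks, and once to the children of each small nontrivial cluster. Preferences left unassigned are chosen arbitrarily.

(a) Each pair $(F,\sigma)$ defines a partial function that maps every block disjoint from $F$ and left by $\sigma$ to its exit arc. We claim that two pairs $(F,\sigma)$ and $(F',\tau)$ have $O(f^2\log^4n)$ conflicts. Lemma 5 with $\ell=f\sqrt n\log^2n$ then proves (a).

Call a cluster *damaged* if it meets $F\cup F'$. Mark the vertices of $F\cup F'$ and the portals of all damaged clusters. At most $2f\log n$ nontrivial clusters are damaged. By Lemma 4(b), each route has $O(f\log^2n)$ marked vertices, and deleting them cuts it into $O(f\log^2n)$ pieces.

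A conflicting block is undamaged. So either it is a marked singleton, of which the routes contain $O(f\log^2n)$, or it has no marked vertex. In the latter case it meets exactly one piece of each route. We count these blocks in two cases.

*Case 1: the block is a root, or its parent is damaged.* Suppose two such conflicts $X,Y$ meet the same pair of pieces. By Lemma 4(c), the routes visit them in opposite orders. The two pieces, together with paths inside $X$ and $Y$, then give a closed walk through $X$ and $Y$ with no marked vertex. The smallest cluster containing this walk is a proper ancestor of $X$, so it is damaged. This contradicts Lemma 3(a). Each pair of pieces therefore contributes at most one conflict, for a total of $O(f^2\log^4n)$.

*Case 2: the parent $C$ is undamaged.* Each route meets $C$ in one subpath, which contains $O(\log n)$ portals of $C$. Deleting these portals leaves $O(\log n)$ segments. All segments visit the children of $C$ in a common topological order. By Lemma 4(c), each pair of segments contributes at most one conflict. Including the portals, $C$ has $O(\log^2n)$ conflicting children. There are at most $2n/z=2f^2\log^2n$ choices for $C$, which proves the claim.

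(b) Use the pairs $(F,\sigma)$ in which $F\subseteq C$, $|F|\le f$, and $\sigma$ is an $F$-route contained in $C-U_C$. Each pair maps the children of $C$ that are disjoint from $F$ and left by $\sigma$ to their exit arcs. List the pairs in order of non-decreasing $|F|$.

The children of $C$ are $(|C|/2)$-blocks, and all these routes visit them in a common topological order. By Lemma 4(c), between consecutive conflicts of $(F,\sigma)$ and $(F',\tau)$, either $\sigma$ meets $F'$ or $\tau$ meets $F$. So there are at most $|F|+|F'|+1$ conflicts. Lemma 5 with $\ell=\sqrt{|C|}$ leaves $(F,\sigma)$ with at most $(2|F|+2)\sqrt{|C|}$ disagreements.

Now let $\sigma$ be an arbitrary $F$-route. By Lemma 3(a), it has at most $m+1$ maximal subpaths in $C-U_C$. Each is an $(F\cap C)$-route. Indeed, by Lemma 4(a), the $(F\cap C)$-route with the same ends stays in $C$, and so avoids $F$. We sum the preceding bound over these subpaths, and add $2m$ for the arcs entering or leaving portals of $C$. ∎

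### 2.3 Construction of the Coefficients

Let $\varepsilon=1/(8n^3)$ and $H(s)=\exp(K\sqrt s\log^2n)$, where $K$ is a large absolute constant. Write $H_D=H(|D|)$.

For a small cluster $D$, the *$D$-chain* uses the probabilities $w$ on arcs inside $D$, and otherwise stays in place. Let $\pi_D$ be its stationary vector. Every arc inside $D$ is owned by a proper descendant of $D$, so we can define $w$ from the leaves upward. For an arc $e=(u,v)$ owned by $D$, set

$$
w(e)=\frac{\varepsilon\,q(e)}{H_D\,\pi_D(u)},\qquad q(e)=\begin{cases}1&\text{if $e$ is preferred,}\\ \varepsilon&\text{otherwise.}\end{cases}\tag{2}
$$

Let $\Lambda_D^0$ be the sum of $\pi_D(u)w(u,v)$ over the arcs owned by $D$. If $D$ owns an arc, then

$$\varepsilon\le H_D\Lambda_D^0\le(1+n^2\varepsilon)\,\varepsilon.\tag{3}$$

**Lemma 7.** *For every small cluster $D$, the $D$-chain has commute times at most $H_D$. Consequently $\pi_D(u)\ge1/H_D$, and $\varepsilon^2/H_D\le w(e)\le\varepsilon$ for each arc $e$ owned by $D$.*

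In particular, the outgoing probabilities at each vertex sum to at most $1/2$.

*Proof.* The claim is immediate for singletons. Let $C$ be small and nontrivial, and assume the claim for its proper descendants.

In the $C$-chain, a stay in a child $D$ is described by Lemma 2 with $\Lambda=\Lambda_D^0$. By (3), its expected length is at most $2H_D/\varepsilon$. From any starting vertex, the stay ends with a given arc $e=(u,v)$ owned by $D$ with probability
$$g(\cdot,u)\,w(e)\ge\frac{1-2\varepsilon}{1+n^2\varepsilon}\,q(e)\ge\Big(1-\frac1{4n}\Big)q(e).$$
It visits any given vertex of $D$ with probability at least $1-2\varepsilon\ge1-1/(4n)$.

Let $x,y\in C$. By Lemma 4, the $\emptyset$-route from $x$ to $y$ lies in $C$, meets each child in at most one subpath, and has $O(\log n)$ portals of $C$. By Lemma 6(b), only $O(\sqrt{|C|}\log n)$ children are deviations.

An *attempt* succeeds if the chain leaves each successive child by the same arc as the route, and then hits $y$ before leaving the last child. It stops at success or at the first wrong exit. Its success probability is at least $\frac34\varepsilon^{O(\sqrt{|C|}\log n)}$, and its expected length is at most $2nH(|C|/2)/\varepsilon$. After a failure, we start a new attempt from the current vertex. All commute times are therefore at most
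$$H(|C|/2)\exp\big(K_0\sqrt{|C|}\log^2n\big),$$
where $K_0$ does not depend on $K$. This is at most $H(|C|)$ once $K(1-2^{-1/2})\ge K_0$. ∎

We now pass from the $C$-chains to the full $w$-walk.

**Lemma 8.** *Start the $w$-walk anywhere in a small cluster $D$.*

*(a) It visits any given vertex of $D$ before leaving with probability at least $1-1/(4n)$.*

*(b) It first leaves by a given arc $e$ owned by $D$ with probability at least $(1-1/(4n))q(e)$.*

*(c) It first leaves by a given outgoing arc owned by a proper ancestor $A$ with probability at least $\varepsilon/(4H_A)$.*

*(d) If $D$ has an outgoing arc, the expected time to leave is at most $2H_D/\varepsilon$.*

*Proof.* Let $\Lambda_D$ be the sum of $\pi_D(u)w(u,v)$ over all arcs leaving $D$. We show, from the blocks downward, that

$$H_D\Lambda_D\le(1+2\varepsilon)(1+n^2\varepsilon)\,\varepsilon\le2\varepsilon.\tag{4}$$

For a block, $\Lambda_D=\Lambda_D^0$. Now let $D$ have a small parent $C$, and let $u\in D$. Consider a commute in the $C$-chain between $u$ and a vertex of $C-D$. The expected number of visits to $u$ is at most $H_C\pi_C(u)$. By Lemma 2(b), it is at least $\pi_D(u)/\Lambda_D^0$. Therefore
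$$\pi_D(u)\le H_C\Lambda_D^0\,\pi_C(u).$$
Every arc that leaves $D$ and is not owned by $D$ also leaves $C$. Summing over these arcs gives
$$\Lambda_D-\Lambda_D^0\le H_C\Lambda_C\Lambda_D^0\le2\varepsilon\Lambda_D^0.$$
Together with (3), this proves (4).

Now apply Lemma 2 with $\Lambda=\Lambda_D$. Part (a) follows from (4), and part (d) from (3) and (4). The probability in (b) is at least
$$\frac{(1-2\varepsilon)\,q(e)}{(1+2\varepsilon)(1+n^2\varepsilon)}\ge\Big(1-\frac1{4n}\Big)q(e).$$
For (c), Lemma 7 and (4) give $g(\cdot,u)\ge1/(2H_D\Lambda_D)\ge1/(4\varepsilon)$, and the arc has probability at least $\varepsilon^2/H_A$. ∎

### 2.4 Proof of Theorem 2

Let $\sigma$ be the $F$-route from $x$ to $y$. Call the maximal small clusters disjoint from $F$ *atoms*. They partition the vertices outside $F$, and $\sigma$ meets each in at most one subpath. An atom is either a block or a child of a small cluster that meets $F$.

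Consider the attempt in which the walk must leave each successive atom by the same arc as $\sigma$, and then hit $y$ before leaving the last atom. A successful attempt avoids $F$. We bound its probability $p$ by Lemma 8. The factors $1-1/(4n)$ have product at least $3/4$.

Cluster sizes at least halve from parent to child, so

$$\sum_{C\text{ small}}f_C\sqrt{|C|}\le4f\sqrt z=\frac{4\sqrt n}{\log n}.\tag{5}$$

By Lemma 4(b), $\sigma$ contains $O(f\log^2n)$ portals of any given cluster and its ancestors. By Lemma 3(a), it therefore leaves any given cluster $O(f\log^2n)$ times. There are three remaining contributions to $\ln(1/p)$.

1. *Deviations at blocks.* Each costs $\ln(1/\varepsilon)=O(\log n)$. By Lemma 6(a), the total is $O(f\sqrt n\log^3n)$.
2. *Deviations at other atoms.* By Lemma 6(b) and (5), there are $O(f\sqrt n\log n)$ of them. Their total cost is $O(f\sqrt n\log^2n)$.
3. *Exits owned by a proper ancestor $A$ of the atom.* Such an $A$ is small and meets $F$. It accounts for $O(f\log^2n)$ exits, each costing $\ln(4H_A/\varepsilon)=O(\sqrt{|A|}\log^2n)$. By (5), the total is $O(f\sqrt n\log^3n)$.

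Thus $\ln(1/p)=O(f\sqrt n\log^3n)$.

The expected length of the attempt is at most $L=2nH(z)/\varepsilon$. Here we use Lemma 7 for the last atom and Lemma 8(d) for the others. By Markov's inequality, the attempt succeeds within $2L/p$ steps with probability at least $p/2$. Since $\ln L=O(\sqrt n\log n)$, the choice $T=\lceil2L/p\rceil$ proves the theorem. ∎

## 3 Limits of Fixed Rules

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2\le f\le n/10-1$. Put $\delta=\exp(-c\min\{f\sqrt n,\,n\})$. There is a strongly connected $n$-agent network $G$ satisfying Assumption 1 with $\beta(G,f)\le\delta$.*

*If $f\ge4$, then for every fixed rule on $G$ there is a set $F$, with $|F|\le f$ and $|S_F|\ge4n/5$, such that more than $n/3$ agents of $S_F$ have combined limiting weight at most $\delta$.*

The idea is that a grid cannot carry influence well along both its rows and its columns. We use the crashes to force influence through the same grid $\Omega(\min\{f,\sqrt n\})$ times, always in the worse direction.

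### 3.1 Construction of the Network

Edges in this section point in the direction of communication. Let $m=\lfloor\sqrt n/10\rfloor$ and
$$k=\max\big\{1,\ \min\{\lfloor(f-1)/3\rfloor,\ \lfloor m/2\rfloor\}\big\}.$$

**Grid.** For $1\le i,j\le m$, *row $i$* is the path $(i,m+1)\to(i,m)\to\dots\to(i,0)$, and *column $j$* is the path $(m+1,j)\to(m,j)\to\dots\to(0,j)$. The first and last agents of each path are its *entry* and *exit*. The other $m^2$ agents are *cells*.

**Connectors.** A *switch* from $x$ to $y$ is a path $x\to g\to b\to y$ through two new agents, a *gate* $g$ and a *buffer* $b$. A *connector* consists of agents $u_1,\dots,u_m,v_1,\dots,v_m$, with a switch from each to the next.

There are $k+1$ row connectors, numbered $0,\dots,k$. In those numbered $r\ge1$, agent $u_i$ has an edge from the exit of row $i$. In those numbered $r<k$, agent $v_i$ has an edge to the entry of row $i$. There are also $k+1$ column connectors, attached to the columns in the same way.

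**Ends.** An agent $a$ has an edge to $u_1$ in both connectors numbered $0$. An agent $o$ has an edge from $v_m$ in both connectors numbered $k$.

**Core.** The core consists of $o$ and $f$ further agents. Each core agent has an edge to every other agent of the network.

**Remaining agents.** These are split as evenly as possible into sets $W$ and $W'$. Each agent of $W$ has a single outgoing edge, to $a$. Each agent of $W'$ has a single outgoing edge, to $o$.

For large $n$, the grid, the connectors and $a$ use at most $7m^2+16m+1\le n/10$ agents. Hence $|W\cup W'|\ge4n/5$, and both sets have more than $n/3$ agents. Every agent has a path to $o$, so $G$ is strongly connected. Some core agent survives any $f$ crashes, so Assumption 1 holds.

### 3.2 Properties of the Limiting Weights

Fix a rule, and write $\mathbf P=\mathbf P^\emptyset$ and $\pi=\pi^\emptyset$. For each edge $(v,i)$ of $G$, define
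$$\mathbf Q(v,i)=\frac{\pi_i\,\mathbf P_{iv}}{\pi_v(1-\mathbf P_{vv})}>0.$$
By stationarity, $\mathbf Q$ defines a random walk along the edges of $G$. For a set $F$ of gates, let $\psi(v)$ be the probability that this walk, started at $v$, reaches $o$ before $F$.

**Lemma 9.** *Let $F$ be a set of at most $f$ gates. Then $\pi_v^F/\pi_v=\psi(v)\,\pi_o^F/\pi_o$ for every $v$ in the grid or in $W\cup W'\cup\{a\}$.*

*Proof.* Put $\rho(v)=\pi_v^F/\pi_v$, with $\rho=0$ on $F$. The only survivors whose coefficients change are the buffers of crashed gates. Such a buffer hears only from its gate and from the core.

Let $v$ be any survivor that is neither such a buffer nor a core agent. Then $v$ and its surviving out-neighbors keep their coefficients. The stationarity equation of $\pi^F$ at $v$ therefore reads $\rho(v)=\sum_i\mathbf Q(v,i)\rho(i)$.

Start the walk at one of the stated agents and stop it on $F\cup\{o\}$. It stops almost surely, and before stopping it visits only agents satisfying this equation. Optional stopping proves the lemma. ∎

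The walk $\mathbf Q$ does not depend on $F$, so we may choose $F$ after inspecting it. For a cell $c$, define:

- $R_c$, the probability that the walk from $c$ goes straight to the exit of its row;
- $C_c$, the corresponding probability for its column;
- $\xi_c$, the probability that the first exit reached is the exit of some row.

Thus $0<R_c\le\xi_c$ and $0<C_c\le1-\xi_c$.

Put $\eta=2^{(2-m)/4}$. A row is *hard* if it has a cell with $R_c\le\eta(1-\xi_c)$. A column is *hard* if it has a cell with $C_c\le\eta\xi_c$.

**Lemma 10.** *At least $m/2$ rows are hard, or at least $m/2$ columns are hard.*

*Proof.* Otherwise, the sets $I$ and $J$ of rows and columns that are not hard both have more than $m/2$ elements. For $c\in I\times J$,
$$R_c>\eta(1-\xi_c)\ge\eta C_c,\qquad C_c>\eta\xi_c\ge\eta R_c.$$
So $R_c+C_c>\eta$, and both $R_c$ and $C_c$ exceed $\eta^2/2=2^{-m/2}$.

At a cell $c$, the walk moves along the row with some probability $p_c$, and along the column with probability $1-p_c$. Let $i^*=\max I$ and $j^*=\max J$. Then
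$$4^{-|I||J|}\ge\prod_{c\in I\times J}p_c(1-p_c)\ge\prod_{i\in I}R_{(i,j^*)}\prod_{j\in J}C_{(i^*,j)}>2^{-\frac m2(|I|+|J|)}.$$
This contradicts $|I|,|J|>m/2$. ∎

### 3.3 Proof of Theorem 3

By symmetry, assume that rows $i_1<\dots<i_k$ are hard. Let $c_r$ be a cell witnessing that row $i_r$ is hard. Let $e_r$ be the exit of that row, and put $e_0=a$.

**Case 1: $f\ge4$.** Let $F$ consist of the following gates, where they exist:

- in row connector $r\ge1$, the gate of the switch entering $u_{i_r}$;
- in row connector $r<k$, the gate of the switch leaving $v_{i_{r+1}}$;
- in each column connector, the gate between $u_m$ and $v_1$.

Then $|F|\le3k+1\le f$. A path from $a$ to $o$ survives, alternating between the row connectors and rows $i_1,\dots,i_k$. Hence $W\cup W'\subseteq S_F$.

We claim that $\psi(e_{r-1})\le\eta\,\psi(e_r)$ for $1\le r\le k$. Let $Z_r$ consist of:

- the agent $a$, all rows $i<i_r$, and row $i_r$ without its exit;
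- the column exits, and the part of each column connector before its crashed gate;
- the part of each row connector $s<r$ up to $v_{i_{s+1}}$;
- the part of each row connector $s\ge r$ up to $u_{i_s-1}$, which is empty if $i_s=1$.

The only edge from $Z_r$ to a survivor outside $Z_r$ is the last edge of row $i_r$. Within $Z_r$, that row can be entered only at its entry. So any walk to $o$ that avoids $F$, and starts in $Z_r$ outside row $i_r$ or at its entry, passes through $c_r$. All such starting points have $\psi\le\psi(c_r)$. This applies to $e_{r-1}$ and to the exits of all lower rows.

From $c_r$, the walk goes straight to $e_r$ with probability $R=R_{c_r}$. It leaves by a lower row with probability $\xi-R$, where $\xi=\xi_{c_r}$. Otherwise it leaves by a column, and then necessarily hits $F$. Therefore
$$\psi(c_r)\le R\,\psi(e_r)+(\xi-R)\,\psi(c_r).$$
Rearranging and using hardness gives
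$$\psi(c_r)\le\frac{R}{1-\xi}\,\psi(e_r)\le\eta\,\psi(e_r).$$
This proves the claim, and so $\psi(a)\le\eta^k$.

The gradient of $j\in W$ is used only by $j$ and $a$. Both keep their coefficients, and $\psi(j)=\psi(a)$. By Lemma 9, the crashes multiply the unnormalized weight of $j$ by $\psi(a)\pi_o^F/\pi_o$. Likewise, they multiply the unnormalized weight of each $j\in W'$ by $\pi_o^F/\pi_o$. Hence

$$\alpha^F(W)\,\alpha^\emptyset(W')=\psi(a)\,\alpha^\emptyset(W)\,\alpha^F(W')\le\eta^k.\tag{6}$$

So $\alpha^F(W)\le\eta^{k/2}$ or $\alpha^\emptyset(W')\le\eta^{k/2}$. Since $\eta^{k/2}=2^{-k(m-2)/8}$ and $k=\Omega(\min\{f,\sqrt n\})$, one of the crash sets $F$ and $\emptyset$ has the required property.

**Case 2: $f\in\{2,3\}$.** Here $k=1$. Crash only those gates listed above that lie in connectors numbered $1$. There are at most two. Let $s$ be the entry of row $i_1$, which belongs to $S_F$.

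Remove $a$ and the connectors numbered $0$ from $Z_1$. The same argument then gives $\psi(s)\le\eta$. The gradient of $s$ is used only by $s$ and its unique out-neighbor, and they have the same value of $\psi$. Thus (6) holds with $\{s\}$ in place of $W$ and $\psi(s)$ in place of $\psi(a)$. It follows that $\beta(G,f)\le\eta^{1/2}=e^{-\Omega(\sqrt n)}$. ∎

## 4 Discussion

Theorems 1 and 3 determine $\ln(1/\beta(n,f))$ within a factor $O(\log^3n)$ for $2\le f\le n/10-1$. Tailoring the coefficients replaces the exponential bound of [1] by a subexponential one whenever $f=o(\sqrt n/\log^3n)$. Once $f$ is of order $\sqrt n$, no fixed rule avoids exponentially small weights on every network.

The construction in Section 2 is centralized and enumerates all crash sets. Theorem 3 concerns the limiting weights of fixed rules. It gives no lower bound on consensus time, and does not apply to time-varying coefficients or to algorithms with additional state.

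Two cases remain open. For $f=1$, Theorem 1 applies, but we have no matching lower bound. We also do not know whether much larger weights are possible when the network stays strongly connected after every $f$ crashes, a property that the network of Section 3 lacks.
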